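\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\prox}{prox}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Lap}{\mathbb{L}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\dI}{\dot{\hat I}}

\title{\LARGE\bf A short convergence proof for a distributed\\
game-based controller of DC microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu, Cucuzzella, Cenedese, Yu and Scherpen proposed a distributed controller
for connected DC microgrids with constant impedance and constant current
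loads. Their main theorem states that, under a diagonal dominance condition
on the cost parameters, the closed loop approaches its equilibrium set when
the estimator of the total current is fast enough. We give an elementary
proof. Three inequalities for quadratic forms add up to show that, in a
suitable norm, the distance between two trajectories never increases. No
singular perturbation theorem and no Jacobian of the nonsmooth dynamics is
needed. Under the same condition, the proof also gives convergence to a
single equilibrium and an explicit sufficient bound on the time constant of
the estimator.
\end{abstract}

\section{Introduction}
The units of a direct current (DC) microgrid share a network while pursuing
their own economic goals. Fu et al.\ \cite{Fu} model this as an aggregative
game and attach a distributed controller to the grid. The controller has
three parts: primal-dual dynamics for the equality constraints, nonsmooth
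penalties for the local bounds, and a consensus estimator of the total
current, with time constant $\varepsilon$. Their main result
\cite[Theorem~1]{Fu} is the convergence of the closed loop for small
$\varepsilon$, under the parameter condition recalled in
Assumption~\ref{as}.

There are three standard ways to analyze such systems. The first uses the
squared distance to an equilibrium together with an invariance argument
\cite{Cherukuri,DePersis}. Passivity allows the grid to be included
\cite{Cucuzzella}, and an estimator can be included when the algorithm is
designed for that purpose \cite{Bianchi}. The second adds a primal-dual
cross term to this distance, as Qu and Li \cite{QuLi} do for smooth costs
and constraints of full row rank. The third is singular perturbation theory
\cite{Khalil,Carnevale}.

The proof in \cite{Fu} takes the third way. It studies a reduced system and
a boundary layer system, uses the squared vector field of the former as a
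Lyapunov function, and argues that four inequalities required by
\cite[Theorem~11.3]{Khalil} hold. That route faces two obstacles. The vector
field jumps at the kinks of the penalties, where it has no Jacobian. Also,
some multipliers have no damping, so the reduced system dissipates only in
some directions. We know of no other proof of the theorem. (We were unable
to consult the later related article \cite{Fu2}.)

Our proof rests on one observation. The estimation error is driven only by
the derivative of the controller's current $\hat I$, and the equation for
$\hat I$ contains no penalty. Adding one square to the usual energy
therefore bounds this derivative by quantities that are already dissipated.
The penalties enter the estimate only through their monotonicity, and the
undamped multipliers cancel. The energy is that of
\cite{Cherukuri,Cucuzzella}, the error variable is the usual boundary layer
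variable \cite{Khalil,Fu}, and the added square is a variant of the cross
term of \cite{QuLi}. Our contribution is to combine them so that neither
smoothness nor a rank condition is required. No result of \cite{Fu} is used.

Section~\ref{model} recalls the closed loop. Section~\ref{problem} writes it
compactly and finds an equilibrium. Section~\ref{analysis} proves the
theorem, and Section~\ref{conclusion} concludes.

\textbf{Notations}: We write $\col$ for stacking, $\mathbb I$ for the
identity and $\one$ for the vector of ones. A symbol without its index $i$
is the stack over all $i$. The Euclidean norm and its operator norm are
$\|\cdot\|$, and $\|y\|_M^2=y^\top My$. The subdifferential of a convex
function $g$ is $\partial g$.

\section{Model description}\label{model}
The microgrid is a connected undirected graph with $n$ units, $m$ lines,
incidence matrix $B\in\mathbb R^{n\times m}$ and Laplacian $\Lap$. The
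generated currents $I$, voltages $V$ and line currents $I_l$ obey
\begin{equation}\label{grid}
\begin{aligned}
L\dot I&=-V-RI+u,\\
C\dot V&=I+BI_l-Z_L^{-1}V-I_L,\\
L_l\dot I_l&=-R_lI_l-B^\top V,
\end{aligned}
\end{equation}
where $u$ is the input, $I_L$ is constant, and $L,C,L_l,R,R_l,Z_L$ are
positive diagonal matrices. Each line is assigned to one unit. Unit $i$ has
state $x_i=\col\{I_i,V_i,I_{c,i}\}$, where $I_{c,i}$ lists the currents in
its lines. The coupling constraint says that the last two right-hand sides
of \eqref{grid} vanish, and is written as
\begin{equation}\label{coupling}
\textstyle\sum_{i}(A_ix_i-s_{A_i})=0\in\mathbb R^{m+n}.
\end{equation}
It always has a solution, namely $I=I_L$, $V=0$, $I_l=0$. Bounds on $V_i$
and $I_{c,i}$ are represented by a penalty $g_i(x_i)$, a weighted sum of the
distances of these variables from their admissible intervals. Thus $g_i$ is
convex, Lipschitz and independent of $I_i$.

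The controller of unit $i$ keeps a copy $\hat x_i$ of $x_i$, multipliers
$\lambda_i,\theta_i\in\mathbb R^{m+n}$ and $\gamma_i\in\mathbb R$, and
estimator states $\upsilon_i,\nu_i\in\mathbb R$. Put
$\bL=\Lap\otimes\mathbb I_{m+n}$ and
$A_r=\diag\{r_i\}\otimes\mathbb I_{m+n}$, and let $\bL_i$ be the $i$-th block
row of $\bL$. The controller of \cite{Fu} is
\begin{subequations}\label{ctrl}
\begin{align}
\varepsilon\dot\upsilon&=-\upsilon-\Lap\upsilon-\Lap\nu+n\hat I,\qquad
\varepsilon\dot\nu=\Lap\upsilon,\label{est}\\
\dot u_i&=-\alpha_{u_i}u_i+\gamma_i-\epsilon I_i,\\
\dot{\hat x}_i&\in-r_i\bar F_i(\hat x_i,\upsilon_i)-r_iA_i^\top\lambda_i
-\gamma_iD_i,\\
\dot\lambda_i&=r_i(A_i\hat x_i-s_{A_i})-r_i\bL_iA_r\lambda-r_i\bL_i\theta,\\
\dot\theta_i&=\bL_iA_r\lambda,\qquad
\dot\gamma_i=-u_i+D_i^\top\hat x_i,
\end{align}
\end{subequations}
where
\[
\bar F_i=\begin{bmatrix}
\alpha_{I_i}(\hat I_i-I_i^r)-l+p_rV_i^r(\upsilon_i+\hat I_i)\\
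\alpha_{V_i}(\hat V_i-V_i^r)\\
\hat I_{c,i}-I_{c,i}^r
\end{bmatrix}+\partial g_i(\hat x_i).
\]
The superscript $r$ marks constant references. The weights
$r_i,\alpha_{u_i},\alpha_{I_i},\alpha_{V_i}$, the price parameters $l,p_r$
and the reference voltages $V_i^r$ are positive. The time constant is
$\varepsilon>0$ and the interconnection gain is $\epsilon\ge0$. The constant
vector $D_i$ encodes the local constraint $u_i=V_i+R_iI_i$; its value plays
no role below. We set $c_i=r_ip_rV_i^r>0$.

\begin{Assumption}\label{as}
(\textbf{Parameter condition} \cite[Assumption~3]{Fu}) For every $i$,
\[
\textstyle m_i\triangleq2r_i\alpha_{I_i}+(6-n)c_i-\sum_{j}c_j>0 .
\]
\end{Assumption}

A solution of \eqref{grid}, \eqref{ctrl} is a locally absolutely continuous
function that satisfies them almost everywhere. The set $\Phi_{s,f}$ of
\cite{Fu} is the set of equilibria, that is, of states at which the
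right-hand side contains $0$. Solutions exist on $[0,\infty)$ from every
initial state. Indeed, this holds for any differential inclusion whose
right-hand side is upper semicontinuous, has nonempty compact convex values
and grows at most linearly \cite[\S7]{Filippov}.

\section{Problem analysis}\label{problem}
The state $s_f=\col\{\upsilon,\nu\}$ stays in the subspace
$\mathcal S=\{s_f:\one^\top\nu=0\}$ if it starts there, and \eqref{est} reads
\[
\varepsilon\dot s_f=A_fs_f+n\col\{\hat I,0\},\qquad
A_f=\begin{bmatrix}-\mathbb I-\Lap&-\Lap\\ \Lap&0\end{bmatrix}.
\]
We regard $A_f$ as an operator on $\mathcal S$.

\begin{Proposition}\label{pest}
The operator $A_f$ is Hurwitz, and the $\upsilon$-component of
$H\hat I\triangleq-nA_f^{-1}\col\{\hat I,0\}$ is $\one\one^\top\hat I$.
\end{Proposition}
\begin{Proof}
In an eigenbasis of $\Lap$, the operator splits into the scalar $-1$ and one
block
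$\left[\begin{smallmatrix}-1-\sigma&-\sigma\\ \sigma&0\end{smallmatrix}\right]$
for each eigenvalue $\sigma>0$. Each block has negative trace and positive
determinant. At $s_f=H\hat I$ the right-hand sides of \eqref{est} vanish.
The second makes all $\upsilon_i$ equal, and summing the entries of the first
gives $\one^\top\upsilon=n\one^\top\hat I$.
\end{Proof}

Hence there is a symmetric $P\succ0$ on $\mathcal S$ with
$A_f^\top P+PA_f=-\mathbb I$. We use the coordinates $z=(y,\mu,\theta,e)$,
where
\[
y=\col\{x,u,\hat x\},\quad\mu=\col\{\lambda,\gamma\},\quad e=s_f-H\hat I .
\]
With $e_\upsilon$ the $\upsilon$-component of $e$, we have
$\upsilon=\one\one^\top\hat I+e_\upsilon$. Multiply \eqref{grid} by
$\kappa=\epsilon+\delta$, where $\delta=\min_iR_i\alpha_{u_i}$. The closed
loop becomes
\begin{subequations}\label{sys}
\begin{align}
M\dot y&\in b-Qy-\partial g(y)-N^\top\mu-S^\top\Gamma e,\label{sy}\\
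\dot\mu&=Ny-s-\Lambda\mu-G^\top\theta,\label{smu}\\
\dot\theta&=G\mu,\label{sth}\\
\dot e&=\varepsilon^{-1}A_fe-H\dI .\label{se}
\end{align}
\end{subequations}
Here $b$ and $s$ are constant. The diagonal matrix $M$ has the entries of
$\kappa L,\kappa C,\kappa L_l$ in the positions of $x$, and $1$ elsewhere.
Further, $g(y)=\sum_ir_ig_i(\hat x_i)$, $Sy=\hat I$,
$\Gamma e=\diag\{c_i\}e_\upsilon$, and
\begin{gather*}
Ny-s=\begin{bmatrix}A_r\col\{A_i\hat x_i-s_{A_i}\}\\
\col\{D_i^\top\hat x_i-u_i\}\end{bmatrix},\\
G\mu=\bL A_r\lambda,\qquad\Lambda\mu=\col\{A_r\bL A_r\lambda,0\}.
\end{gather*}
The term $-Qy$ collects the remaining terms linear in $y$.

Let $\Pi$ be the orthogonal projector onto $\ker G=\ker\Lambda$. Then
$\Pi G^\top=0$ and $\Pi\Lambda=0$. The next statement identifies
\[
d\triangleq\col\{y,\ \mu-\Pi\mu\}
\]
as the damped part of the state.

\begin{Proposition}\label{pdamp}
Under Assumption~\ref{as}, there is $a>0$ such that
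$y^\top Qy+\mu^\top\Lambda\mu\ge a\|d\|^2$ for all $y,\mu$.
\end{Proposition}
\begin{Proof}
Since $\Lambda$ is symmetric and positive semidefinite with kernel
$\im\Pi$, it suffices to show that $y^\top Qy$ is positive definite. From
\eqref{grid} and \eqref{ctrl},
\begin{align*}
y^\top Qy={}&\textstyle\sum_i(\kappa R_iI_i^2-\delta u_iI_i+\alpha_{u_i}u_i^2)\\
&+\kappa\|V\|^2_{Z_L^{-1}}+\kappa\|I_l\|_{R_l}^2\\
&+\textstyle\sum_ir_i(\alpha_{V_i}\hat V_i^2+\|\hat I_{c,i}\|^2)\\
&+\textstyle\sum_i(r_i\alpha_{I_i}+2c_i)\hat I_i^2
+\sum_{i<j}(c_i+c_j)\hat I_i\hat I_j .
\end{align*}
The first line is positive definite in $(I,u)$ because
$\delta^2\le\kappa R_i\alpha_{u_i}$. The last line is at least
$\frac12\sum_im_i\hat I_i^2$ because
$2\hat I_i\hat I_j\ge-\hat I_i^2-\hat I_j^2$.
\end{Proof}

\begin{Proposition}\label{peq}
Under Assumption~\ref{as}, system \eqref{sys} has an equilibrium
$z^*=(y^*,\mu^*,\theta^*,0)$ with $\mu^*\in\ker G$.
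\end{Proposition}
\begin{Proof}
Let $Y=\{y:\Pi(Ny-s)=0\}=\{y:Ny-s\in\im G^\top\}$. The image of $\bL$
consists of the stacks whose blocks sum to zero. So $Y$ contains every $y$
such that $\hat x$ solves \eqref{coupling} and $u_i=D_i^\top\hat x_i$, and it
is nonempty.

Let $f$ equal $g$ on $Y$ and $+\infty$ elsewhere. Proximal maps are
nonexpansive, and $\|\mathbb I-\tau Q\|<1$ for small $\tau>0$ by
Proposition~\ref{pdamp}. Thus $y\mapsto\prox_{\tau f}(y-\tau(Qy-b))$ is a
contraction. Its fixed point $y^*\in Y$ satisfies
\[
b-Qy^*\in\partial f(y^*)=\partial g(y^*)+\im(N^\top\Pi).
\]
The equality is the sum rule for subdifferentials, which holds because $g$
is finite everywhere \cite[Theorem~23.8]{Rockafellar}. This gives
$\mu^*\in\im\Pi$ with $b-Qy^*-N^\top\mu^*\in\partial g(y^*)$. Finally, choose
$\theta^*$ with $G^\top\theta^*=Ny^*-s$.
\end{Proof}

\section{Algorithm analysis}\label{analysis}
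Define the following constants, which do not depend on $\varepsilon$:
\begin{align*}
k&=(1+\|Q\|+\|N\|+\|\Gamma\|)^2+\|N\|^4,\\
1/\varepsilon^*&=(k+1)\|\Gamma\|^2/a^2+k+\|PH\|^2 .
\end{align*}

\begin{Theorem}\label{main}
(\textbf{Convergence}) Let Assumption~\ref{as} hold and let
$0<\varepsilon<\varepsilon^*$. From every initial state with
$\one^\top\nu_0=0$, the closed loop \eqref{grid}, \eqref{ctrl} has a unique
solution, and this solution converges to a point of $\Phi_{s,f}$.
\end{Theorem}

\begin{Proof}
\emph{Step 1: solutions do not move apart.}
In this step $z=(y,\mu,\theta,e)$ is the \emph{difference} of two solutions,
and $\hat I$ and $d$ are formed from this difference. It satisfies
\eqref{sys} almost everywhere, with $b$ and $s$ deleted and $\partial g(y)$
replaced by a difference $\zeta$ of two subgradients. We have
$y^\top\zeta\ge0$ because $g$ is convex, and $S\zeta=0$ because $g$ does not
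depend on $\hat I$. Consider the quadratic forms
\begin{gather*}
W=(\|y\|_M^2+\|\mu\|^2+\|\theta\|^2)/a,\qquad E=e^\top Pe,\\
U=\|\xi\|^2,\qquad\text{where }\ \xi=\hat I+SN^\top\Pi\mu .
\end{gather*}
In $\dot W$ the terms containing $N$ or $G$ cancel. By
Proposition~\ref{pdamp},
\begin{align}
\dot W&=-\tfrac2a\big(y^\top Qy+\mu^\top\Lambda\mu+y^\top\zeta
+\hat I^\top\Gamma e\big)\notag\\
&\le-\|d\|^2+(\|\Gamma\|/a)^2\|e\|^2 .\label{W}
\end{align}
By \eqref{se},
\begin{align}
\dot E&=-\varepsilon^{-1}\|e\|^2-2e^\top PH\dI\notag\\
&\le\|\dI\|^2+(\|PH\|^2-\varepsilon^{-1})\|e\|^2 .\label{E}
\end{align}
The form $U$ will remove the term $\|\dI\|^2$. Multiplying \eqref{sy} by $S$
gives $\dI=-SQy-SN^\top\mu-\Gamma e$, and multiplying \eqref{smu} by $\Pi$
gives $\Pi\dot\mu=\Pi Ny$. Therefore
\begin{align*}
\phi&\triangleq\xi+\dI=\hat I-SQy-SN^\top(\mu-\Pi\mu)-\Gamma e,\\
\psi&\triangleq\dot\xi-\dI=SN^\top\Pi Ny .
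\end{align*}
Both depend only on $(d,e)$, and
$\|\phi\|^2+\|\psi\|^2\le k(\|d\|^2+\|e\|^2)$. Hence
\begin{align}
\dot U&=2\xi^\top\dI+2\xi^\top\psi\notag\\
&\le(\|\phi\|^2-\|\xi\|^2-\|\dI\|^2)+(\|\xi\|^2+\|\psi\|^2)\notag\\
&\le-\|\dI\|^2+k(\|d\|^2+\|e\|^2).\label{U}
\end{align}
The form $\mathcal V=(k+1)W+E+U$ is positive definite in $z$. Adding
$k+1$ times \eqref{W} to \eqref{E} and \eqref{U}, we get
\begin{equation}\label{key}
\dot{\mathcal V}\le-\|d\|^2-(1/\varepsilon-1/\varepsilon^*)\|e\|^2\le0 .
\end{equation}
In particular, solutions are unique.

\emph{Step 2: passage to the limit.}
This is the standard invariance argument. Let $z(t)$ now be a solution, and
take $z^*$ from Proposition~\ref{peq}. By \eqref{key},
$\mathcal V(z(t)-z^*)$ is nonincreasing; call its limit $\ell$. So $z(t)$ is
bounded, and $z(t_j)\to\bar z_0$ for some $t_j\to\infty$. Let $\bar z(t)$ be
the solution starting at $\bar z_0$. Again by \eqref{key},
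$z(t_j+t)\to\bar z(t)$ for each $t\ge0$, so
$\mathcal V(\bar z(t)-z^*)\equiv\ell$.

Applied to $\bar z-z^*$, inequality \eqref{key} now forces
$\bar y\equiv y^*$, $\bar e\equiv0$ and $\bar\mu(t)\in\ker G$. Then
$\bar\theta$ is constant by \eqref{sth}. By \eqref{smu},
$\dot{\bar\mu}=G^\top(\theta^*-\bar\theta)$, which lies in
$\ker G\cap\im G^\top=\{0\}$. Thus $\bar z$ is constant, and $\bar z_0$ is an
equilibrium. Finally, $\mathcal V(z(t)-\bar z_0)$ is nonincreasing by
\eqref{key} and tends to zero along $t_j$. Hence $z(t)\to\bar z_0$.
\end{Proof}

\begin{Remark}
Theorem~\ref{main} contains \cite[Theorem~1]{Fu}, including the case
$\epsilon=0$. The feasibility hypothesis \cite[Assumption~2]{Fu} is not
needed for convergence, since the bounds enter only through the penalties.
The condition $\one^\top\nu_0=0$ can also be dropped: the mean of $\nu$ is
constant and affects no other variable, so it can be subtracted.
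\end{Remark}

\begin{Remark}
Step 2 shows that $(x,u,\hat x)$ tends to the same $y^*$ from every initial
state. Like \cite[Theorem~1]{Fu}, our theorem concerns the equilibria of the
closed loop. It makes no assertion about their optimality for the game.
\end{Remark}

\section{Conclusion}\label{conclusion}
Under Assumption~\ref{as} and for $0<\varepsilon<\varepsilon^*$, convergence
of the closed loop of \cite{Fu} follows from the sum of the three
inequalities \eqref{W}--\eqref{U}. The threshold $\varepsilon^*$ is explicit
and does not depend on the initial state or on the penalty weights. It is a
sufficient bound, and we have not tried to make it sharp.

\end{document}
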